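# Pyramids and the Thermodynamic Limit of Configuration Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gigli, Suzuki and Vincini associated a pyramid, in the sense of Gromov, with every extended metric measure space, and in particular with the Poisson configuration space. We ask whether this pyramid is the thermodynamic limit of finite particle systems.

Place $N$ independent uniform points on a closed connected Riemannian $d$-manifold $M$ rescaled to have volume $N$. Compare configurations by the $\ell_p$-matching distance, $1\le p\le\infty$. We prove that the associated pyramids converge, and we identify the limit for every $d$ and $p$. If $1/p+1/d\neq1/2$, the limit is represented by the Poisson configuration space over $\mathbb R^d$ with the $\ell_p$-matching distance. If $1/p+1/d=1/2$, it is represented by the $\ell_p$-product of that space with white noise on $M$, and it depends on $M$. We also show that the Poisson pyramid contains every metric measure space if and only if $1/p+1/d>1/2$. As an application, translation-invariant $1$-Lipschitz statistics on a flat torus have vanishing fluctuations when $1/p+1/d<1/2$.

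## 1 Introduction

### 1.1 Background

**Pyramids and extended metric measure spaces.** An *mm-space* is a complete separable metric space with a Borel probability measure. Let $\mathcal X$ be the set of their isomorphism classes. We write $Y\prec X$ if some measure-preserving map $X\to Y$ is $1$-Lipschitz on a set of full measure. A *pyramid* is a nonempty, directed, downward closed subset of $(\mathcal X,\prec)$ that is closed for the box distance $\square$. Pyramids form a compact metrisable space $(\Pi,\tau_\Pi)$, in which one can take limits of spaces of unbounded dimension [Gro99, Shi16].

An *emm-space* is a Polish space $(X,\tau)$ with a Borel probability measure and a complete, lower semicontinuous distance with values in $[0,\infty]$, whose topology is at least as fine as $\tau$. An *observable* is a measurable real function that is $1$-Lipschitz on a set of full measure. Gigli, Suzuki and Vincini [GSV26] attach to $X$ the pyramid $\overline{\mathcal P}_X$, the $\square$-closure of $\{Y\in\mathcal X:Y\prec X\}$. They prove that every pyramid has this form. We write $X_N\xrightarrow{\tau_\Pi}X$ for convergence of the associated pyramids.

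**Configuration spaces.** A *configuration* is a locally finite sum of Dirac masses. For $p\in[1,\infty]$, the $\ell_p$-matching distance is
$$\mathsf d_p(\gamma,\gamma')=\inf\Big\{\big\|(\mathsf d(x_i,y_i))_{i\in I}\big\|_{\ell_p}:\ \gamma=\sum_{i\in I}\delta_{x_i},\ \gamma'=\sum_{i\in I}\delta_{y_i}\Big\}.$$
Let $\Upsilon^p(\mathbb R^d)$ be the emm-space of configurations in $\mathbb R^d$, with the vague topology, the distance $\mathsf d_p$ and the Poisson measure $\pi$ of unit intensity.

The space $\Upsilon^2(\mathbb R)$ is one of the main examples of [GSV26]. It is an inverse limit of configuration spaces over intervals, in which particles may be matched to the endpoints. Its pyramid is therefore the limit of theirs [GSV26, Corollary 3.35].

The usual finite-volume model has a fixed number of particles and no boundary, and it comes with no such inverse system. Throughout, $M$ is a closed connected Riemannian manifold of dimension $d\ge1$ whose volume measure $\mathfrak m$ has mass one. Let $M_\lambda$ be $M$ with distances multiplied by $\lambda^{1/d}$, so that it has volume $\lambda$. Let $\Upsilon^p_N(M)$ be the mm-space of $N$-point configurations in $M_N$, with the distance $\mathsf d_p$ and the law of $N$ independent uniform points.

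Seen from a fixed point of $M$, these configurations converge in law to the Poisson process. A pyramid, however, records all observables, including those that involve the whole configuration. This leads to the following question:

$$\text{is the Poisson configuration space the limit of }\Upsilon^p_N(M)\text{ in }\tau_\Pi\,?\tag{Q}$$

### 1.2 Main results

We call $p$ *subcritical*, *critical* or *supercritical* according as $1/p+1/d$ is greater than, equal to or less than $1/2$. The critical exponent is $2d/(d-2)$ for $d\geq3$ and $\infty$ for $d=2$. We denote by $q$ the exponent conjugate to $p$.

**The pyramid of the Poisson space.** It is shown in [GSV26, Proposition 6.5] that $\Upsilon^2(\mathbb R)$ is not concentrated. Its pyramid turns out to be the largest one, and this persists exactly up to the critical exponent.

**Theorem 1.1.** *Let $d\ge1$ and $p\in[1,\infty]$. The following hold.*

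- (Proposition 3.2) *If $p$ is subcritical, then $\overline{\mathcal P}_{\Upsilon^p(\mathbb R^d)}=\mathcal X$.*
- (Corollary 4.2) *Otherwise, every observable $G$ of $\Upsilon^p(\mathbb R^d)$ with median $0$ satisfies $\pi(|G|\ge R)\le C_d/R$ for all $R>0$, and $\overline{\mathcal P}_{\Upsilon^p(\mathbb R^d)}\ne\mathcal X$.*

**The thermodynamic limit.** For a distribution $\xi$ on $M$, set
$$\|\xi\|_-=\sup\Big\{\xi(\varphi):\ \varphi\in C^\infty(M),\ \int\varphi\,d\mathfrak m=0,\ \|\nabla\varphi\|_{L^q(\mathfrak m)}\le1\Big\}.$$
For critical $p$, let $\mathsf W(M)$ be the space $\{\xi\in H^{-d}(M):\xi(1)=0\}$ with its Hilbert topology and the extended distance $\|\xi-\xi'\|_-$. We give it the white noise measure, under which $\xi(\varphi)$ is centred Gaussian with variance $\operatorname{Var}_{\mathfrak m}\varphi$. The symbol $\times_p$ denotes the product of emm-spaces with the $\ell_p$-combination of the distances.

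**Theorem 1.2** (Section 5.4). *For every $M$ as above and every $p\in[1,\infty]$,*
$$\Upsilon^p_N(M)\xrightarrow{\ \tau_\Pi\ }\begin{cases}\Upsilon^p(\mathbb R^d)&\text{if }\ \frac1p+\frac1d\neq\frac12,\\[3pt] \mathsf W(M)\times_p\Upsilon^p(\mathbb R^d)&\text{if }\ \frac1p+\frac1d=\frac12.\end{cases}$$

We write $X_\infty$ for the space on the right. In the supercritical range the limit is thus a proper pyramid that does not depend on the geometry of $M$.

### 1.3 Some applications

**Dependence on the manifold.** The extra factor in Theorem 1.2 cannot be omitted in general. Hence the answer to (Q) is affirmative for all $M$ precisely when $p$ is not critical.

**Corollary 1.3** (Section 6.1). *Let $d\ge2$ and let $p$ be critical. As $M$ ranges over the flat $d$-tori of volume one, the limits in Theorem 1.2 include infinitely many distinct pyramids.*

**Invariant statistics.** Let $\mu_N$ be the empirical measure of the $N$ points in $M$. The distance of $\Upsilon_N^p(M)$ is $N^{1/p+1/d}$ times the Wasserstein distance $W_p$ between empirical measures.

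**Corollary 1.4** (Section 6.2). *Let $M$ be a flat torus and let $p$ be supercritical. If $G_N$ are translation-invariant observables of $\Upsilon_N^p(M)$ with median $0$, then $G_N\to0$ in probability. In particular, $W_p(\mu_N,\mathfrak m)$ differs from its median by $o(N^{-1/p-1/d})$ in probability.*

This includes the bottleneck distance $W_\infty$ when $d\ge3$.

### 1.4 Further remarks

**On the proof.** Local convergence, together with the central limit theorem, shows that every limit pyramid contains $\overline{\mathcal P}_{X_\infty}$. The work lies in the opposite inclusion.

We first show that, at and above the critical exponent, a bounded observable essentially depends on two kinds of data: finitely many macroscopic particle counts, and the configuration in shrinking neighbourhoods of finitely many points. Conditioning on these data need not preserve the Lipschitz property. We therefore delete particles at random, with a probability that varies slowly in space. Since points have zero $d$-capacity, this can be done with asymptotically no loss in the Lipschitz constant.

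**Related work.** Limit pyramids of Gaussian type have been found for spheres [Shi17], ellipsoids [KS20] and classical groups [CSUY26]. Lipschitz functions for the $\ell_2$-matching distance were studied in [RS99].

Our localisation step borrows two ideas. One is the use of hypercontractivity in Friedgut's junta theorem [Fri98]; Austin [Aus16] proved a junta theorem for Lipschitz functions on $\ell_\infty$-products. The other is Lions' concentration-compactness principle [Lio85].

The fluctuations of particular observables, namely matching and travelling salesperson costs, are estimated in [GT21, DMT26, GKT26]. Those estimates are quantitative. Theorem 1.2 gives no rate, but it describes the joint limit laws of all bounded observables.

## 2 Preliminaries

### 2.1 Observables and convergence of pyramids

We use the following form of the McShane extension.

**Lemma 2.1.** *Let $A$ be a Borel subset of an emm-space. Let $g:A\to[-R,R]$ be Borel, with $g(x)-g(y)\le\mathsf d(x,y)+\varepsilon$ on $A\times A$. Then some observable with values in $[-R,R]$ differs from $g$ by at most $\varepsilon$ on $A$.*

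*Proof.* Take $R\wedge\inf_{y\in A}\{g(y)+\mathsf d(\cdot,y)\}$. As in [GSV26, Section 3.2], its strict sublevel sets are analytic, hence measurable. ∎

Let $\mathcal M(X;a,R)$ be the set of joint laws of $a$ observables of $X$ with values in $[-R,R]$. Let $\overline{\mathcal M}(X;a,R)$ be its weak closure. For a probability measure $\nu$ on $[-R,R]^a$, put $Y_\nu=([-R,R]^a,\ell_\infty,\nu)$.

We use three facts from [Shi16, Chapter 4], also used in [GSV26]:

- Every mm-space $Y$ is a $\square$-limit of spaces $Y_\nu\prec Y$.
- Weak convergence of measures on a fixed complete separable metric space implies $\square$-convergence.
- Every $\square$-convergent sequence is of this form after isometric embeddings.

For mm-spaces $X_N$ and an emm-space $X$, consider the following conditions, each required for all $a$ and $R$.

- **(L)** Every element of $\mathcal M(X;a,R)$ is the limit of a sequence $\nu_N\in\mathcal M(X_N;a,R)$.
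- **(U)** Every cluster point of a sequence $\nu_N\in\mathcal M(X_N;a,R)$ lies in $\overline{\mathcal M}(X;a,R)$.

**Lemma 2.2.** *We have $Y_\nu\in\overline{\mathcal P}_X$ if and only if $\nu\in\overline{\mathcal M}(X;a,R)$. If $\mathcal P$ is a cluster point of the pyramids of $X_N$, then* (L) *implies $\overline{\mathcal P}_X\subset\mathcal P$, and* (U) *implies $\mathcal P\subset\overline{\mathcal P}_X$.*

*Proof.* Inclusions between pyramids can be tested on the spaces $Y_\nu$. If $\nu_n\to\nu$, then $Y_{\nu_n}\to Y_\nu$. Conversely, let $Y_n\to Y_\nu$. Embed these spaces in a common one, and extend the coordinates of $Y_\nu$ to $1$-Lipschitz functions with values in $[-R,R]$. This gives $\nu_n\in\mathcal M(Y_n;a,R)$ with $\nu_n\to\nu$. All assertions follow. ∎

### 2.2 The limit spaces

Regard a matching as a configuration in $\mathbb R^d\times\mathbb R^d$. Suppose that $\gamma_n\to\gamma$ and $\gamma_n'\to\gamma'$ vaguely, and that $\gamma_n,\gamma_n'$ have matchings of cost at most $D$. All edges have length at most $D$. Hence a subsequence of the matchings converges vaguely to a matching of $\gamma$ and $\gamma'$, of cost at most $D$. So $\mathsf d_p$ is lower semicontinuous.

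Convergence in $\mathsf d_p$ implies vague convergence, and completeness follows by composing matchings with summable costs. Thus $\Upsilon^p(\mathbb R^d)$ is an emm-space. So is $\mathsf W(M)$, because $\|\cdot\|_-$ is lower semicontinuous and, as $q\le2$, dominates a multiple of the $H^{-d}$-norm on $\mathsf W(M)$.

### 2.3 Analysis on $M_\lambda$

We write $dy=\lambda\,d\mathfrak m$. Gradients and the norms $\|\cdot\|_t$ refer to $(M_\lambda,dy)$. Inside $L^t(\mathfrak m)$-norms, gradients refer to $M$. The inner product of $L^2(\mathfrak m)$ is $\langle\cdot,\cdot\rangle$. We set
$$f^*(y)=\sup\{|f(y')|:\mathsf d_{M_\lambda}(y,y')<1\}.$$

**Charts.** Every point of $M$ has a volume-preserving chart whose differential at that point is an isometry. To obtain one, replace the first normal coordinate by the integral of the volume density in that direction. After rescaling, the chart maps Euclidean balls of radius $o(\lambda^{1/d})$ into $M_\lambda$, preserves volume, and is $(1+o(1))$-bi-Lipschitz.

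**Heat flow.** Let $\mathrm{Ric}_M\ge-\kappa$ with $\kappa\ge0$. For $\lambda\ge1$, the heat semigroup $\mathsf H_t$ of $M_\lambda$ has the following properties [vRS05, Wan97].

- **(H1)** The heat kernels at $x$ and $y$ admit a coupling supported on pairs at distance at most $e^{\kappa t}\mathsf d(x,y)$. Also $|\nabla\mathsf H_tf|\le e^{\kappa t}\mathsf H_t|\nabla f|$.
- **(H2)** If $r>1$ and $\mathsf d(y,y')\le2$, then $|\mathsf H_tf(y')|^r\le C(r,t,\kappa)\,\mathsf H_t(|f|^r)(y)$.

### 2.4 Poisson calculus

Let $\zeta$ be a Poisson process with finite intensity $\mu$, and set $D_yF(\zeta)=F(\zeta+\delta_y)-F(\zeta)$. We use the following standard results [LP17].

The *Mecke formula* reads
$$\mathbb E\sum_{y\in\zeta}u(y,\zeta)=\int\mathbb E\,u(y,\zeta+\delta_y)\,d\mu(y).$$

A bounded $F$ has a *chaos expansion* with symmetric kernels:
$$F=\sum_nI_n(f_n),\qquad\mathbb EF^2=\sum_nn!\,\|f_n\|_2^2,\qquad D_yF=\sum_nnI_{n-1}(f_n(y,\cdot)).$$
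Multiple integrals over disjoint sets multiply, and $I_n(1_A^{\otimes n})$ is a polynomial of degree $n$ in $\zeta(A)$.

Finally, delete each point with probability $\varepsilon$ and add an independent Poisson process of intensity $\varepsilon\mu$. By *Mehler's formula*, the resulting Markov operator multiplies the $n$-th chaos by $(1-\varepsilon)^n$.

We also need a well-known form of hypercontractivity.

**Lemma 2.3.** *Let $2\le t<\infty$. Let $g$ be a polynomial of degree at most $k$ in independent Poisson variables with means in $[c_1,c_2]\subset(0,\infty)$. Then $\|g\|_{L^t(\mathbb P)}\le C\|g\|_{L^2(\mathbb P)}$, where $C$ depends only on $t,k,c_1,c_2$.*

*Proof.* Let $h_{i,j}$ be the orthonormal polynomial of degree $j$ for the $i$-th variable $n_i$. Write
$$g=\mathbb Eg+\sum_i\sum_{j=1}^kh_{i,j}(n_i)\,g_{i,j}(n_1,\dots,n_{i-1}).$$
Then $\deg g_{i,j}<k$ and $\operatorname{Var}g=\sum_{i,j}\|g_{i,j}\|_{L^2}^2$. The inner sums are martingale differences. The inequalities of Burkholder and Minkowski give $\|g-\mathbb Eg\|_{L^t}^2\le C\sum_{i,j}\|g_{i,j}\|_{L^t}^2$. We conclude by induction on $k$. ∎

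## 3 Domination of the limit space

In this section we prove (L), using projections in the spirit of [GSV26, Section 5.3], and we settle the subcritical case.

**Proposition 3.1.** *For all $d$ and $p$, condition* (L) *holds for $\Upsilon_N^p(M)$ and $X_\infty$. In particular, it holds with $\Upsilon^p(\mathbb R^d)$ in place of $X_\infty$.*

*Proof.* We treat the critical case. In the other cases one omits the white noise component.

Fix a chart as in Section 2.3, and let $B_N\subset M_N$ be the image of the ball of radius $N^{1/(2d)}$. Let $\gamma_N(\zeta)$ be $\zeta|_{B_N}$ read in this chart. Put
$$\xi_N(\zeta)=N^{-1/2}(\zeta-N\mathfrak m),\qquad\mathsf p_N=(\xi_N,\gamma_N).$$
For smooth $\varphi$ and $u\in C_c(\mathbb R^d)$,
$$\mathbb E\,e^{i\xi_N(\varphi)+i\gamma_N(u)}=\Big(1+\frac1N\Big[-\frac12\operatorname{Var}_{\mathfrak m}\varphi+\int(e^{iu}-1)\,dx+o(1)\Big]\Big)^N.$$
Moreover, $\xi_N$ is tight in $H^{-d}$, since its second moments in $H^{-t}$ are bounded for $t>d/2$. So the law of $\mathsf p_N$ converges to the measure of $X_\infty$.

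*A semicontinuity property.* Consider deterministic sequences with $\zeta_N/N\to\mathfrak m$, $\mathsf p_N(\zeta_N)\to(\xi,\gamma)$ and $\mathsf p_N(\zeta_N')\to(\xi',\gamma')$. Suppose that $\mathsf d_p(\zeta_N,\zeta'_N)\to D<\infty$. We claim that
$$\big\|\big(\|\xi-\xi'\|_-,\ \mathsf d_p(\gamma,\gamma')\big)\big\|_{\ell_p}\le D.\tag{3.1}$$

Take optimal matchings $(x_i,y_i)$, and split the edges according to whether $x_i\in B_N$ or not. Along a subsequence, the costs of the two groups tend to $D_1$ and $D_2$, with $\|(D_1,D_2)\|_{\ell_p}=D$. The argument of Section 2.2, applied to the edges inside $B_N$, gives $\mathsf d_p(\gamma,\gamma')\le D_1$.

Since $1/2+1/d=1/q$ and the edges have bounded length,
$$|\xi_N(\zeta_N)(\varphi)-\xi_N(\zeta_N')(\varphi)|\le N^{-1/q}\sum_i\big(|\nabla^M\varphi|(x_i)+o(1)\big)\,\mathsf d_{M_N}(x_i,y_i).$$
Apply Hölder's inequality to each group. The first has $o(N)$ edges and contributes $o(1)$. The second contributes at most $\|\nabla\varphi\|_{L^q(\mathfrak m)}D_2+o(1)$. This proves (3.1).

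*Approximation of observables.* Let $G=(G^1,\dots,G^a)$ be observables of $X_\infty$ bounded by $R$, and let $\delta>0$. By Lusin's theorem, they are continuous and $1$-Lipschitz on a compact set $K$ of measure at least $1-\delta$. Extend $G|_K$ to a continuous map $\tilde G$ with values in $[-R,R]^a$.

Fix a metric for the Polish topology. Let $K_N$ be the set of $\zeta$ such that $\mathsf p_N(\zeta)$ is $\delta_N$-close to $K$ and $\zeta/N$ is $\delta_N$-close to $\mathfrak m$ in the Prokhorov distance. If $\delta_N\to0$ slowly enough, then $\liminf\mathbb P(K_N)\ge1-\delta$.

By compactness of $K$ and (3.1), the components of $\tilde G\circ\mathsf p_N$ are $1$-Lipschitz on $K_N$ up to an additive error $o(1)$. The law of $\tilde G\circ\mathsf p_N$ converges to that of $\tilde G$. Lemma 2.1 and a diagonal argument in $\delta$ give (L). ∎

**Proposition 3.2.** *If $p$ is subcritical, then $\overline{\mathcal P}_{\Upsilon^p(\mathbb R^d)}=\mathcal X$, and Theorem 1.2 holds.*

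*Proof.* Take a smooth $\varphi$ supported in the unit ball, with $\int\varphi=0$ and $\int\varphi^2=1$. As $L\to\infty$, the statistic
$$u_L(\gamma)=L^{-d/2}\sum_{x\in\gamma}\varphi(x/L)$$
converges in law to a standard Gaussian. The set $\{\gamma:\gamma(B(0,L))\le2|B(0,L)|\}$ has measure tending to one. On this set, Hölder's inequality bounds the Lipschitz constant of $u_L$ by $CL^{d/q-d/2-1}$, which tends to zero.

Every probability measure $\nu$ on $[-R,R]^a$ is the image of the Gaussian measure under a Borel map. It is therefore a weak limit of images under Lipschitz maps $g:\mathbb R\to[-R,R]^a$. Applying Lemma 2.1 to $g\circ u_L$ gives $\nu\in\overline{\mathcal M}(\Upsilon^p(\mathbb R^d);a,R)$. Hence the pyramid is $\mathcal X$.

By Proposition 3.1 and Lemma 2.2, every cluster point of the pyramids of $\Upsilon^p_N(M)$ equals $\mathcal X$. ∎

## 4 Observables of finite particle systems

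From now on $p$ is critical or supercritical, so $d\ge2$. Put
$$q_*=\frac{2d}{d+2},\qquad\frac1r=\frac1q-\frac1d.$$
Then $q\le q_*<2$ and $1<r\le2$, with $r=2$ exactly when $p$ is critical. For $f$ of mean zero on $M_\lambda$, the Sobolev–Poincaré inequalities read
$$\|f\|_2\le C_M\|\nabla f\|_{q_*},\qquad\|f\|_r\le C\|\nabla f\|_q.\tag{4.1}$$
By scaling, their constants do not depend on $\lambda$.

### 4.1 A variance estimate

An observable $G$ of $\Upsilon_N^p(M)$ is a symmetric function on $(M_N)^N$ that is $1$-Lipschitz for the $\ell_p$-product distance. Thus $\sum_i|\nabla_iG|^t\le1$ almost everywhere, for every $t\ge q$.

Let $G_n$ be the conditional expectation of $G$ given the first $n$ points. For $x\in(M_N)^n$, put
$$\Delta_n(x,y)=G_{n+1}(x,y)-G_n(x).$$
This function has mean zero in $y$.

**Lemma 4.1.** *Let $|G|\le R$ and $0\le n<N$. Then*
$$\sup_x\|\nabla\Delta_n(x,\cdot)\|_q^q\le\frac N{N-n},\qquad\mathbb E|G-G_n|^2\le2C_MR\sqrt{1-n/N}.$$

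*Proof.* For fixed $x$, the function $G(x,\cdot)$ is symmetric and $1$-Lipschitz in the remaining $N-n$ variables. The mean of $|\nabla_{n+1}G(x,\cdot)|^q$ is therefore at most $1/(N-n)$. Jensen's inequality gives the first bound.

Averaging over all variables gives, in the same way, $\mathbb E\|\nabla\Delta_j(x,\cdot)\|_{q_*}^{q_*}\le1$. By (4.1),
$$\mathbb E\|\Delta_j(x,\cdot)\|_{L^2(\mathfrak m)}\le C_MN^{-1/2}.$$
For fixed $x$, the $N-j$ functions $\Delta_j(x,x_i)$ with $i>j$ are projections of $G(x,\cdot)$ onto mutually orthogonal subspaces. By Bessel's inequality,
$$\|\Delta_j(x,\cdot)\|_{L^2(\mathfrak m)}\le R(N-j)^{-1/2}.$$
Together these give $\mathbb E\Delta_j^2\le C_MR\,(N(N-j))^{-1/2}$. The $\Delta_j$ are martingale differences, so it remains to sum over $n\le j<N$. ∎

**Corollary 4.2.** *Every $\nu\in\overline{\mathcal M}(X_\infty;1,R)$ has variance at most $2C_MR$. The second assertion of Theorem 1.1 holds.*

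*Proof.* The variance bound follows from Lemma 4.1 with $n=0$ and Proposition 3.1. It applies in particular to $\Upsilon^p(\mathbb R^d)$, and we may take $M=\mathbb R^d/\mathbb Z^d$.

If $G$ has median $0$, the variance of $0\vee G\wedge R$ is at least $\frac12R^2\pi(G\ge R)$. The same applies to $-G$, so $\pi(|G|\ge R)\le8C_M/R$. For $R>2C_M$, Lemma 2.2 shows that the space $\{-R,R\}$ with equal masses is not in the pyramid. ∎

### 4.2 Poissonisation

Let $\lambda\to\infty$ along a sequence. Consider functions $F=F_\lambda$ of finite configurations in $M_\lambda$ that are $C^1$ in the positions of the points. We call such a sequence *regular*, with bound $R$, if the following hold for every configuration $\zeta$, with $C$ independent of $\lambda$ and $\zeta$:
$$|F(\zeta)|\le R,\qquad\sum_{x\in\zeta}|\nabla_xF(\zeta)|^q\le1,\tag{4.2}$$
$$\|\nabla DF(\zeta)\|_q+\|(DF(\zeta))^*\|_r+\Big|\int D_yF(\zeta)\,dy\Big|\le C.\tag{4.3}$$
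Here $DF(\zeta)$ is the function $y\mapsto D_yF(\zeta)$. Since $|DF|\le2R$ and $|\nabla DF|\le1$, a regular sequence also satisfies
$$\|DF(\zeta)\|_2+\|\nabla DF(\zeta)\|_{q_*}+\|\nabla DF(\zeta)\|_2\le C.\tag{4.4}$$

**Lemma 4.3.** *Let $\delta,R>0$. There are $\varepsilon>0$ and couplings of the $N$ uniform points with a unit-intensity Poisson process $\zeta$ on $M_\lambda$, $\lambda=(1-\varepsilon)N$, with the following property. For every sequence of observables $G$ of $\Upsilon^p_N(M)$ bounded by $R$, there is a regular sequence $F$ with bound $R$ such that*
$$\limsup_N\mathbb E|F(\zeta)-G|^2\le\delta.$$

*Proof.* Let $\varepsilon<1/2$, and put $G^\varepsilon=\mathsf H_\varepsilon^{\otimes N}G$ on $(M_N)^N$. By (H1), it is $e^{\kappa\varepsilon}$-Lipschitz. The spectral theorem gives
$$\mathbb E|G-G^\varepsilon|^2\le\varepsilon\,\mathbb E\sum_i|\nabla_iG|^2\le\varepsilon.$$

Let $\theta_n=1$ for $n\le(1-\varepsilon/2)N$ and $\theta_n=0$ for $n\ge(1-\varepsilon/4)N$, with linear interpolation between. For a configuration with $n<N$ points, define
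$$F(\zeta)=c\,\theta_nG_n^\varepsilon(\zeta),\qquad c=(1-\varepsilon)^{1/d}e^{-\kappa\varepsilon}.$$
Put $F=0$ if $n\ge N$. Then (4.2) holds on $M_\lambda$. For $n<N$,
$$D_yF(\zeta)=c\,\theta_{n+1}\Delta_n^\varepsilon(\zeta,y)+c\,(\theta_{n+1}-\theta_n)G_n^\varepsilon(\zeta),$$
where $\Delta_n^\varepsilon$ is formed from $G^\varepsilon$.

The second term is constant in $y$ and of size $O(1/N)$, so it satisfies (4.3). The first has mean zero and vanishes unless $N-n\ge\varepsilon N/4$. Its gradient is then bounded in $L^q$ by Lemma 4.1.

Moreover, $\Delta_n^\varepsilon(\zeta,\cdot)=\mathsf H_\varepsilon u$, where $u$ is an average of functions $\Delta_n(x,\cdot)$. Lemma 4.1 and (4.1) give $\|u\|_r\le C$, and (H2) gives $\|(\mathsf H_\varepsilon u)^*\|_r\le C$. This proves (4.3).

For the coupling, take an infinite sequence of independent uniform points. Let $\zeta$ consist of the first $n$, where $n$ is an independent Poisson variable of mean $\lambda$. With probability tending to one, $1-2\varepsilon\le n/N\le1-\varepsilon/2$. By Lemma 4.1, the upper limit of $\|F(\zeta)-G\|_{L^2(\mathbb P)}$ is at most
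$$(1-c)R+\sqrt\varepsilon+\big(2C_MR\sqrt{2\varepsilon}\big)^{1/2}.$$
This tends to zero with $\varepsilon$. ∎

### 4.3 Localisation

Let $\zeta$ be the unit-intensity Poisson process on $M_\lambda$. We say that random variables $U,U'$ are *$\delta$-close* if $\mathbb P(|U-U'|>\delta)\le\delta$.

**Proposition 4.4.** *Let $F^1,\dots,F^a$ be regular sequences and let $\delta>0$. After passing to a subsequence, there exist:*

- *an integer $k$ and a nonempty finite set $Z\subset M$;*
- *radii $\rho_\lambda\to0$ with $\rho_\lambda\lambda^{1/d}\to\infty$;*
- *a finite partition $(A_i)$ of $M$, up to null sets, into sets of positive measure,*

*with the following property. Put*
$$S=\{y:\mathsf d_M(y,Z)<\rho_\lambda\},\qquad Y_i=\lambda^{-1/2}\big(\zeta(A_i\setminus S)-\lambda\mathfrak m(A_i\setminus S)\big).$$
*For large $\lambda$, each $F^b(\zeta)$ is $\delta$-close to a polynomial*
$$\sum_{|\alpha|\le k}c_\alpha(\zeta|_S)\,Y^\alpha.\tag{4.5}$$
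*The coefficients $c_\alpha$ have chaos order at most $k$ and are bounded in $L^2(\mathbb P)$ uniformly in $\lambda$.*

*Proof.* Write $F=\sum I_n(f_n)$ for any of the $F^b$, and let $F^{\le k}$ be the sum over $n\le k$. We choose three parameters $k$, $h$ and $\sigma$, in this order.

*Step 1: reduction to an estimate on $DF$.* By (4.4),
$$\mathbb E|F-F^{\le k}|^2\le k^{-1}\mathbb E\|DF\|_2^2\le C/k.$$
Fix $k$ so that this is small.

Given $S$ and $(A_i)$, let $P$ be the orthogonal projection in $L^2(dy)$ that leaves a function unchanged on $S$ and averages it on each $A_i\setminus S$. By Section 2.4, the function $F'=\sum_{n\le k}I_n(P^{\otimes n}f_n)$ has the form (4.5).

The vector $Y$ is independent of $\zeta|_S$. The Gram matrix of its monomials converges to that for a nondegenerate Gaussian vector. Since $\mathbb E|F'|^2\le R^2$, the coefficients are bounded in $L^2(\mathbb P)$.

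The operator $I-P^{\otimes n}$ is at most the sum of the operators $I-P$ acting in the separate variables. By symmetry of $f_n$,
$$\mathbb E|F^{\le k}-F'|^2\le\mathbb E\|(I-P)DF^{\le k}\|_2^2.\tag{4.6}$$

*Step 2: microscopic discretisation.* Take a maximal $h$-separated subset of $M_\lambda$, and let $P'$ average over its Voronoi cells. The cells have volume comparable to $h^d$ and lie in balls of radius $h$ with bounded overlap. The Poincaré inequality gives $\|f-P'f\|_2\le Ch\|\nabla f\|_2$.

Define an orthogonal projection $Q$ in $L^2(\mathbb P)$ by
$$Q\sum_nI_n(g_n)=\sum_{n<k}I_n\big((P')^{\otimes n}g_n\big).$$
Using the symmetry of $f_n$ again, and then (4.4),
$$\mathbb E\|DF^{\le k}-QDF\|_2^2\le k\,\mathbb E\|(I-P')DF\|_2^2\le Ckh^2.$$
Fix $h$ so that this is small. By (4.6), it remains to make $\mathbb E\|(I-P)QDF\|_2^2$ small.

The range of $Q$ consists of polynomials of degree less than $k$ in the cell counts. Fix $s\in(q_*,2)$. Lemma 2.3 and duality give
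$$\|Qg\|_{L^2(\mathbb P)}\le C\|g\|_{L^s(\mathbb P)},\tag{4.7}$$
with $C$ independent of $\lambda$.

*Step 3: concentration points.* The measures on $M$ defined by
$$\nu_\lambda(A)=\sum_b\mathbb E\int_A\big(|D_yF^b|^2+|\nabla D_yF^b|^{q_*}\big)\,dy$$
have bounded mass by (4.4). Pass to a subsequence with weak limit $\nu$.

Given $\sigma>0$, let $Z$ be a nonempty finite set containing all atoms of $\nu$ of mass at least $\sigma$. Choose an open neighbourhood $A_0$ of $Z$ with $\nu(\overline{A_0}\setminus Z)<\sigma$. If $\rho_\lambda\to0$ slowly enough, then $\rho_\lambda\lambda^{1/d}\to\infty$ and $\liminf\nu_\lambda(S)\ge\nu(Z)$. Hence
$$\limsup\nu_\lambda(A_0\setminus S)\le\sigma.$$

Cover the compact set $M\setminus A_0$ by finitely many small balls $B_i$, $i\ge1$, with $\nu(\overline{B_i})<\sigma$. Taking a common radius and separated centres, we may assume that their overlap is bounded independently of $\sigma$. Partition $M\setminus A_0$ into sets $A_i\subset B_i$, discarding null ones.

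Let $v_i$ be $DF$ minus its average over $B_i$, and put $\mathcal E_i=\int_{B_i}|\nabla DF|^{q_*}dy$. The Sobolev–Poincaré inequality on small balls gives $\|v_i\|_{L^2(B_i)}\le C\mathcal E_i^{1/q_*}$. Also $\mathcal E_i\le C$ by (4.4). Using (4.7) and Minkowski's integral inequality, we obtain
$$\int_{B_i}\|Qv_i(y)\|^2_{L^2(\mathbb P)}\,dy\le C\big(\mathbb E\|v_i\|_{L^2(B_i)}^s\big)^{2/s}\le C\big(\mathbb E\,\mathcal E_i^{s/q_*}\big)^{2/s}\le C\nu_\lambda(B_i)^{2/s}.$$

The projection $P$ gives the best approximation by a constant on each $A_i\setminus S$. Therefore
$$\mathbb E\|(I-P)QDF\|_2^2\le\nu_\lambda(A_0\setminus S)+C\sum_{i\ge1}\nu_\lambda(B_i)^{2/s}.$$
The upper limit is at most $\sigma+C\sigma^{2/s-1}$, with $C$ independent of $\sigma$. It remains to take $\sigma$ small. ∎

## 5 Identification of the limit

We now transfer regular sequences to $X_\infty$. Fix regular sequences $F^1,\dots,F^a$ with bound $R$, a number $\delta>0$, and the data of Proposition 4.4. We write $F$ for any of the $F^b$. All choices below are the same for each of them.

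### 5.1 The construction

**Thinning.** Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Put
$$\varepsilon_\lambda=|\log\rho_\lambda|^{-1/4},\qquad\chi(y)=(1-\varepsilon_\lambda)\,\vartheta\Big(\frac{\log\mathsf d_M(y,Z)}{\log\rho_\lambda}\Big),\qquad\psi=\frac{|\nabla\chi|}{\varepsilon_\lambda}.$$
Then $\chi=1-\varepsilon_\lambda$ on $S$, and $\chi$ vanishes where $\mathsf d_M(y,Z)\ge\rho_\lambda^{1/2}$. On the annuli in between,
$$|\nabla\chi(y)|\le\frac{C}{|\log\rho_\lambda|\,\mathsf d_{M_\lambda}(y,Z)}.$$
Their inner radius in $M_\lambda$ tends to infinity. Since $d\ge2$, integration gives
$$\|\psi^*\|_d\le C|\log\rho_\lambda|^{\frac1d-\frac34}\longrightarrow0.\tag{5.1}$$

Use the charts of Section 2.3 to identify $|Z|$ disjoint Euclidean balls of radius $3\rho_\lambda^{1/2}\lambda^{1/d}$ with neighbourhoods of the points of $Z$ in $M_\lambda$. For large $\lambda$, they contain the $2$-neighbourhood of $\operatorname{supp}\chi$. We thus regard $\chi$ also as a smooth compactly supported function on $\mathbb R^d$.

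Given a configuration $\gamma$ in $\mathbb R^d$, keep each point $x$ independently with probability $\chi(x)$. This gives a finite configuration $\gamma^\chi$ in $M_\lambda$. Let $\eta$ be an independent Poisson process on $M_\lambda$ with intensity $(1-\chi)\,dy$, and put
$$\zeta=\gamma^\chi+\eta.$$
If $\gamma$ has law $\pi$, then $\zeta$ is a unit-intensity Poisson process on $M_\lambda$.

**Macroscopic modes.** Let $e_0=1,e_1,\dots$ be an orthonormal basis of $L^2(\mathfrak m)$ of Laplace eigenfunctions, with eigenvalues $0=\mu_0<\mu_1\le\cdots$. Identify $\mathbb R^{J+1}$ with the span of $e_0,\dots,e_J$, and put
$$T\varphi=\sum_{j\le J}\tau_j\langle e_j,\varphi\rangle e_j,\qquad\tau_j=e^{-t(1+\mu_j)}.$$
Given $\delta'>0$, choose $t$ small and then $J$ large so that
$$\|\nabla T\varphi\|_{L^q(\mathfrak m)}\le(1+\delta)\|\nabla\varphi\|_{L^q(\mathfrak m)},\qquad\langle1_{A_i},(I-T)1_{A_i}\rangle\le\delta'\tag{5.2}$$
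for all smooth $\varphi$ of mean zero and all $i$. This is possible by (H1) and the Poincaré inequality, because the kernel of $T-e^{-t}\mathsf H_t$ tends to zero in $C^1(M\times M)$ as $J\to\infty$.

Let $\mathsf k$ be the Mehler kernel
$$\mathsf k(z,z')=\prod_{j\le J}(1-\tau_j^2)^{-1/2}\exp\Big(-\frac{\tau_j^2z_j^2-2\tau_jz_jz_j'+\tau_j^2z_j'^2}{2(1-\tau_j^2)}\Big).$$
If $\mathbf g$ is a standard Gaussian vector, then $\mathsf k(\cdot,z')$ is the density of $Tz'+(I-T^2)^{1/2}\mathbf g$ with respect to the law of $\mathbf g$. For $z$ in a bounded set, $\mathsf k$ and its derivatives are bounded in $z'$. Direct differentiation gives
$$\partial_{z_j}\mathsf k=\tau_j\big(z_j'\,\mathsf k-\partial_{z_j'}\mathsf k\big).\tag{5.3}$$

Set
$$\hat\eta(\varphi)=\lambda^{-1/2}\Big(\eta(\varphi)-\int(1-\chi)\varphi\,dy\Big),\qquad\hat\eta=(\hat\eta(e_j))_{j\le J}.$$
For deterministic $z$ and $\gamma$, we define
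$$\Phi(z,\gamma)=\mathbb E\big[w\,F(\gamma^\chi+\eta)\big],\qquad w=\mathsf k(z,\hat\eta).$$
Since $\mathfrak m(\operatorname{supp}\chi)\to0$, the vector $\hat\eta$ converges in law to $\mathbf g$. Hence $\mathbb Ew\to1$, locally uniformly in $z$.

### 5.2 Approximation

Let $\gamma$ have law $\pi$. Put $\mathbf z=T\hat\eta+(I-T^2)^{1/2}\mathbf g$, with $\mathbf g$ independent of everything else.

**Lemma 5.1.** *The law of $(\mathbf z,\gamma)$ converges in total variation to that of $(\mathbf g,\gamma)$, and*
$$\Phi(\mathbf z,\gamma)-\mathbb E[F(\zeta)\mid\mathbf z,\gamma]\to0\quad\text{in probability}.$$
*If $\delta'$ is small enough, then*
$$\limsup_\lambda\mathbb E\big|F(\zeta)-\mathbb E[F(\zeta)\mid\mathbf z,\gamma]\big|\le4(1+2R)\delta.$$

*Proof.* The vector $\mathbf z$ is independent of $\gamma$ and has density $z\mapsto\mathbb Ew$ with respect to the Gaussian measure. By Bayes' formula, the conditional expectation equals $\Phi/\mathbb Ew$. The first two assertions follow from $\mathbb Ew\to1$ and Scheffé's lemma.

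For the third, we approximate the ingredients of (4.5) by functions of $(\mathbf z,\gamma)$. On $S$, the process $\zeta$ is obtained from $\gamma$ by the operation in Mehler's formula, with parameter $\varepsilon_\lambda$. Hence
$$\mathbb E|c_\alpha(\zeta|_S)-c_\alpha(\gamma|_S)|^2\le2k\varepsilon_\lambda\,\mathbb Ec_\alpha^2\longrightarrow0.$$

Next, $Y_i-\hat\eta(1_{A_i})\to0$ in $L^2(\mathbb P)$, because $\mathfrak m(\operatorname{supp}\chi)\to0$. With $Y_i'=\langle\mathbf z,1_{A_i}\rangle$, (5.2) gives
$$\mathbb E|\hat\eta(1_{A_i})-Y_i'|^2\le\big\langle1_{A_i},\big[(I-T)^2+I-T^2\big]1_{A_i}\big\rangle\le2\delta'.$$

The variables $c_\alpha$ and $Y_i$ are bounded in $L^2(\mathbb P)$ independently of $\delta'$. So, for small $\delta'$ and large $\lambda$, the polynomial (4.5) is $\delta$-close to $\sum_\alpha c_\alpha(\gamma|_S)(Y')^\alpha$.

Truncate the latter to $[-R,R]$. This gives a function of $(\mathbf z,\gamma)$ within $2(1+2R)\delta$ of $F(\zeta)$ in $L^1(\mathbb P)$. Since conditional expectation is an $L^1$-contraction, the assertion follows. ∎

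We fix such a $\delta'$, and with it the operator $T$.

### 5.3 The Lipschitz estimate

**Proposition 5.2.** *Let $K,L>0$. There are Borel sets $\mathcal G_\lambda$ with $\pi(\mathcal G_\lambda)\to1$ such that*
$$|\Phi(z,\gamma)-\Phi(z',\gamma')|\le\Big\|\Big(\lambda^{\frac12-\frac1r}\|T(z-z')\|_-,\ \mathsf d_p(\gamma,\gamma')\Big)\Big\|_{\ell_p}+o(1),$$
*uniformly over $|z|,|z'|\le K$, $\gamma\in\mathcal G_\lambda$ and $\mathsf d_p(\gamma,\gamma')<L$.*

*Proof.* Using Euclidean balls, define
$$\Theta(\gamma)=\int\gamma(B(y,L+2))^{d/q}\,\psi^*(y)^d\,dy.$$
Its mean $\overline\Theta$ under $\pi$ tends to zero by (5.1). Put $\mathcal G_\lambda=\{\Theta\le\overline\Theta^{1/2}\}$. By Markov's inequality, $\pi(\mathcal G_\lambda)\to1$.

We estimate the derivatives of $\Phi$ at $(z,\tilde\gamma)$, where $|z|\le K$ and $\tilde\gamma=\sum\delta_{x_i}$ is obtained by moving each point of some $\gamma\in\mathcal G_\lambda$ by at most $L$. All errors will be uniform in these data. Write $\zeta=\tilde\gamma^\chi+\eta$, and put
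$$\beta_1=\mathbb E\Big[w\sum_{x\in\tilde\gamma^\chi}|\nabla_xF(\zeta)|^q\Big],\qquad\beta_2=\mathbb E\Big[w\sum_{x\in\eta}|\nabla_xF(\zeta)|^q\Big],\qquad V(y)=\mathbb E\big[w\,|D_yF(\zeta)|\big].$$
Since (4.2) and (4.3) hold for every configuration,
$$\beta_1+\beta_2\le\mathbb Ew=1+o(1),\qquad\|V^*\|_r\le C.\tag{5.4}$$

*Derivatives in the particles.* Let $b_i$ indicate that $x_i$ is kept, and put $\zeta_i=\zeta-b_i\delta_{x_i}$. Then
$$\Phi=\mathbb E\big[w\big(F(\zeta_i)+\chi(x_i)D_{x_i}F(\zeta_i)\big)\big].$$
The law of $(w,\zeta_i)$ does not depend on $x_i$. Therefore
$$\nabla_{x_i}\Phi=\mathbb E\big[w\,b_i\nabla_{x_i}F(\zeta)\big]+\nabla\chi(x_i)\,\mathbb E\big[wD_{x_i}F(\zeta_i)\big].\tag{5.5}$$
By Hölder's inequality, the first terms have $\ell_q$-norm at most $(\mathbb Ew)^{1-1/q}\beta_1^{1/q}$.

The event $b_i=0$ is independent of $(w,\zeta_i)$ and has probability at least $\varepsilon_\lambda$. Thus $\varepsilon_\lambda\mathbb E[w|D_yF(\zeta_i)|]\le V(y)$ for every $y$. The second term in (5.5) is therefore bounded by $\psi(x_i)V(x_i)$.

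Unit balls in $M_\lambda$ have volume bounded below. The number of $x_i\in\operatorname{supp}\chi$ in the unit ball about $y$ is at most $\gamma(B(y,L+2))$. Since $1/q=1/d+1/r$, Hölder's inequality gives
$$\sum_i(\psi V)(x_i)^q\le C\int\gamma(B(y,L+2))\,(\psi^*V^*)(y)^q\,dy\le C\,\Theta(\gamma)^{q/d}\,\|V^*\|_r^q=o(1).$$
The Euclidean and Riemannian norms differ by a factor $1+o(1)$. In either of them,
$$\big\|(\nabla_{x_i}\Phi)_i\big\|_{\ell_q}\le\beta_1^{1/q}+o(1).\tag{5.6}$$

*Derivatives in $z$.* Write $w_j=\partial_{z_j'}\mathsf k(z,\hat\eta)$. By (5.3) and the Mecke formula for $\eta$,
$$\tau_j^{-1}\partial_{z_j}\Phi=\lambda^{-1/2}\int(1-\chi)e_j\,\mathbb E[D_y(wF)]\,dy-\mathbb E[w_jF],$$
where $D_y$ adds a point to $\eta$. We expand
$$D_y(wF)=w\,D_yF+F\,D_yw+D_yw\,D_yF,\qquad D_yw=\lambda^{-1/2}\sum_{l\le J}e_l(y)w_l+O(\lambda^{-1}).$$

The term $F\,D_yw$ contributes $\mathbb E[w_jF]+o(1)$, because $\int(1-\chi)e_je_l\,d\mathfrak m\to\delta_{jl}$. The term $D_yw\,D_yF$ contributes $O(\lambda^{-1/2})$ by (4.4). Consequently,
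$$\partial_{z_j}\Phi=\tau_j\langle e_j,f\rangle+o(1),\qquad f(y)=\lambda^{1/2}(1-\chi(y))\,\mathbb E[wD_yF(\zeta)].\tag{5.7}$$
By (4.3) and (4.4),
$$\Big|\int f\,d\mathfrak m\Big|\le C\lambda^{-1/2}(1+\|\chi\|_2)\longrightarrow0.$$

To estimate $\nabla f$, note that adding a point changes $w$ by $O(\lambda^{-1/2})$. The Mecke formula, with and without the weight $w$, and (4.2) give
$$\int(1-\chi)\,\mathbb E\big[w|\nabla D_yF|^q\big]\,dy\le\beta_2+O(\lambda^{-1/2}).$$
Also $\|V\nabla\chi\|_q\le\|V\|_r\|\nabla\chi\|_d=o(1)$. The product rule, Hölder's inequality and rescaling from $M_\lambda$ to $M$ now yield
$$\|\nabla f\|_{L^q(\mathfrak m)}\le\lambda^{\frac12+\frac1d-\frac1q}\big(\beta_2^{1/q}+o(1)\big).$$
The exponent equals $1/2-1/r\le0$. By (5.7), for $|v|\le2K$,
$$|\partial_v\Phi|\le\lambda^{\frac12-\frac1r}\|Tv\|_-\,\beta_2^{1/q}+o(1).\tag{5.8}$$

*Integration.* Choose a nearly optimal matching of $\gamma$ and $\gamma'$ of cost less than $L$. Move the particles along its segments, and move $z$ linearly to $z'$. Only finitely many particles meet $\operatorname{supp}\chi$, so $\Phi$ is $C^1$ along this path.

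Bound its derivative by (5.6) and (5.8). Then apply Hölder's inequality with $\beta_1+\beta_2\le1+o(1)$, and integrate. ∎

### 5.4 Proof of Theorem 1.2

By Propositions 3.1 and 3.2, Lemma 2.2 and the compactness of $\Pi$, it remains to prove (U) for critical and supercritical $p$.

Let $\nu$ be a cluster point as in (U), and pass to a subsequence converging to it. Given $\delta>0$, apply Lemma 4.3 to the $a$ observables. Then apply Proposition 4.4, and construct $\Phi^1,\dots,\Phi^a$ as above.

By Lemma 5.1, for large $\lambda$ the joint law of the $\Phi^b(\mathbf g,\gamma)$ is within Prokhorov distance $\omega(\delta)$ of $\nu$. Here $\omega$ depends only on $a$ and $R$, and $\omega(\delta)\to0$ as $\delta\to0$. Choose $K$ with $\mathbb P(|\mathbf g|>K)\le\delta$, and apply Proposition 5.2 with $L=2R+1$.

*The supercritical case.* Here $\lambda^{1/2-1/r}\to0$. On $\{|z|\le K\}\times\mathcal G_\lambda$, we may therefore replace $\Phi^b(z,\gamma)$ by
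$$\Psi^b(\gamma)=\Phi^b(0,\gamma),$$
with an error $o(1)$. On $\mathcal G_\lambda$, these functions are $1$-Lipschitz up to an additive $o(1)$, for pairs with $\mathsf d_p(\gamma,\gamma')<L$.

*The critical case.* Here $r=2$. Since $\|e_0\|_-=0$, we may replace the coordinate $z_0$ by $0$, again with an error $o(1)$. The remaining coordinates have the law of $(\xi(e_j))_{1\le j\le J}$ under white noise. Put
$$z(\xi)=(0,\xi(e_1),\dots,\xi(e_J)),\qquad\Psi^b(\xi,\gamma)=(1+\delta)^{-1}\Phi^b(z(\xi),\gamma).$$
By (5.2) and duality,
$$\|T(z(\xi)-z(\xi'))\|_-\le(1+\delta)\|\xi-\xi'\|_-.$$
So, on $\{|z(\xi)|\le K\}\times\mathcal G_\lambda$, the functions $\Psi^b$ are $1$-Lipschitz for the distance of $X_\infty$ up to an additive $o(1)$, for pairs with $\mathsf d_p(\gamma,\gamma')<L$.

In both cases, truncate $\Psi^b$ to $[-R,R]$. Since $|\Phi^b|\le R\,\mathbb Ew$, this changes it by $o(1)$ on the sets considered. The Lipschitz inequality is then automatic for pairs at distance at least $L$.

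These sets have measure at least $1-\delta-o(1)$. For large $\lambda$, Lemma 2.1 therefore gives an element of $\mathcal M(X_\infty;a,R)$ within $\omega(\delta)+C(R)\delta$ of $\nu$. Letting $\delta\to0$ proves (U). ∎

## 6 Applications

### 6.1 Dependence on the manifold

*Proof of Corollary 1.3.* Suppose that only finitely many pyramids occur. By Corollary 4.2 and Lemma 2.2, there is then a constant $C$ with the following property. For every flat $d$-torus $M$ of volume one, each observable of $\mathsf W(M)$ bounded by $R$ has variance at most $CR$. Fix $R>C$.

Take a rectangular torus with one side of length $L$. Let $\varphi$ be a multiple of $\sin(2\pi x_1/L)$ with $\|\nabla\varphi\|_{L^q(\mathfrak m)}=1$. Then $\xi(\varphi)$ is a Gaussian observable whose variance tends to infinity with $L$. The variance of its truncation to $[-R,R]$ tends to $R^2>CR$, a contradiction. ∎

### 6.2 Invariant statistics

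*Proof of Corollary 1.4.* Truncate $G_N$ to $[-1,1]$. Since $0$ is a median, it suffices to show that the variances tend to zero. The construction in Lemma 4.3 preserves translation invariance. It is therefore enough to prove that $\operatorname{Var}F\to0$ for a translation-invariant regular sequence with bound $1$.

Given $\delta>0$ and any subsequence, apply Section 5 along a further subsequence. As $p$ is supercritical, Lemma 5.1 and Proposition 5.2 give
$$\limsup_\lambda\mathbb E|F(\zeta)-\Phi(0,\gamma)|\le12\delta.$$

Let $B=\operatorname{supp}\chi$. The pair $(\gamma,\zeta|_B)$ is independent of $\zeta|_{M\setminus B}$. Hence $H=\mathbb E[\Phi(0,\gamma)\mid\zeta]$ depends only on $\zeta|_B$. It satisfies $|H|\le1+o(1)$ and $\mathbb E|F-H|\le12\delta+o(1)$.

Choose a translation $u$ with $(Z+u)\cap Z=\emptyset$. By invariance, the same bounds hold for a function $H'$ of $\zeta|_{B+u}$. For large $\lambda$, the sets $B$ and $B+u$ are disjoint, so $H$ and $H'$ are independent. Thus
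$$\operatorname{Var}F=\operatorname{Cov}(F-H,F)+\operatorname{Cov}(H,F-H')\le C\delta+o(1),$$
with an absolute constant $C$. Since $\delta$ and the subsequence were arbitrary, $\operatorname{Var}F\to0$.

Finally, $N^{1/p+1/d}W_p(\mu_N,\mathfrak m)$ is translation invariant, and it is an observable by the triangle inequality. ∎

## References

- [Aus16] T. Austin, *On the failure of concentration for the $\ell_\infty$-ball*, Israel J. Math. 211 (2016).
- [CSUY26] S. L. Cacciatori, T. Shioya, P. Ursino, S. Yokota, *Gaussian pyramid limits of high-dimensional classical groups*, arXiv:2612.03419.
- [DMT26] M. D'Achille, F. Mattesini, D. Trevisan, *Concentration for random Euclidean combinatorial optimization*, arXiv:2602.21851.
- [Fri98] E. Friedgut, *Boolean functions with low average sensitivity depend on few coordinates*, Combinatorica 18 (1998).
- [GKT26] M. Goldman, L. Koch, D. Trevisan, *Large-scale regularity theory for optimal $p$-transport maps and application to concentration in the matching problem*, arXiv:2611.25660.
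- [Gro99] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*, Birkhäuser, 1999.
- [GSV26] N. Gigli, K. Suzuki, S. Vincini, *Pyramids and Extended Metric Measure Spaces*, arXiv:2607.26626.
- [GT21] M. Goldman, D. Trevisan, *Convergence of asymptotic costs for random Euclidean matching problems*, arXiv:2009.04128.
- [KS20] D. Kazukawa, T. Shioya, *High-dimensional ellipsoids converge to Gaussian spaces*, arXiv:2003.05105.
- [Lio85] P.-L. Lions, *The concentration-compactness principle in the calculus of variations. The limit case, part 1*, Rev. Mat. Iberoamericana 1 (1985).
- [LP17] G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.
- [RS99] M. Röckner, A. Schied, *Rademacher's theorem on configuration spaces and applications*, J. Funct. Anal. 169 (1999).
- [Shi16] T. Shioya, *Metric Measure Geometry*, European Mathematical Society, 2016.
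- [Shi17] T. Shioya, *Metric measure limits of spheres and complex projective spaces*, arXiv:1402.0611.
- [vRS05] M.-K. von Renesse, K.-T. Sturm, *Transport inequalities, gradient estimates, entropy and Ricci curvature*, Comm. Pure Appl. Math. 58 (2005).
- [Wan97] F.-Y. Wang, *Logarithmic Sobolev inequalities on noncompact Riemannian manifolds*, Probab. Theory Related Fields 109 (1997).
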